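# Training on all the decoys while controlling the FDR in competition-based multiple testing

Claude

*Autonomous unpublished manuscript*

## Abstract

When p-values are unavailable, the false discovery rate (FDR) can be controlled by letting each observed (target) score compete against a decoy and counting the decoy wins. The RESET procedure of Freestone, Käll, Noble and Keich adds an arbitrary learning algorithm to this scheme, at the price of dividing the decoy wins between training and error estimation.

We show that this division is unnecessary. Our procedure, TRADE, judges each target win by a model trained with that one win relabeled as a decoy. It controls the FDR in finite samples for any learner, under a weaker assumption than RESET's, and its general form contains RESET as a special case. The general form is also approximately universal. Take any procedure that controls the FDR at level $\alpha_0$ under RESET's assumption. Then some randomized instance of TRADE at level $\alpha$ has power at most $2\alpha_0+\alpha_0/\alpha$ lower, provided the competitions are independent and false nulls win at least as often as true nulls. Neither RESET nor Adaptive Knockoffs has this property. For small $\alpha$ we construct a problem on which TRADE has power near 1 at level $\alpha$, while both of them, with any learner, have power near 0 at every level up to $1/(10\log_2(1/\alpha))$.

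**Keywords:** false discovery rate, target-decoy competition, knockoffs, side information

## 1 Introduction

A multiple testing procedure examines $m$ null hypotheses and reports some of them as discoveries. Its FDR is the expected fraction of true nulls in that list [3]. In peptide detection [6] and in variable selection [1], the FDR is often controlled by competition. Each target score is compared with an artificial decoy score, and the decoy wins indicate how many of the target wins are due to chance.

Competition yields more discoveries when additional features are used to learn a better ranking. However, a model trained to rank the decoy wins low may push them below the false target wins they are meant to count. RESET [7] avoids this by splitting the decoy wins at random, training on one part and counting the other. Theorem 1 of [7] states that RESET controls the FDR with one or two decoys per target, whatever the learner. The split has a cost: the learner sees only half of the decoy wins, and the rest must be counted twice. At the 1% level, single-decoy RESET reports at least 200 discoveries or none.

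Here we remove the split. We call the resulting procedure **TRADE** (Targets Relabeled As DEcoys), and we prove three things about it.

- **Validity.** TRADE can use every decoy win for both training and estimation. It controls the FDR whenever a true null's chance of a target win, given all the other data, has a known upper bound (Theorem 1). This contains the theorem of [7].
- **Approximate universality.** Suppose the competitions are independent and false nulls win at least as often as true nulls. Then TRADE approximates the power of any valid procedure once its level is raised by a constant factor, with an explicit error that does not depend on $m$ (Theorem 2).
- **Strict improvement.** In two explicit models TRADE succeeds at levels where RESET fails with every learner (Theorems 3 and 4). In the second model the gap in level is exponential, and it holds for every split probability and for Adaptive Knockoffs.

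Freestone, Noble and Keich [8] extended RESET to general split probabilities, unequal null win probabilities and exceedance control, while keeping the split. AdaPT [14] and Adaptive Knockoffs [18] show the learner the outcome of a competition only after giving up that hypothesis. The power cost of hiding data has been studied in a normal means model [5], and competitions of unequal size, with given scores, in [12].

The closest construction to ours is the full conformal novelty detection of Lee, Popov and Ren [13]. They add a test point, or a block of test points, to a null reference sample before training, and our score-based rules are the competition analogues of theirs. Their proof needs the reference points and the null test point to be exchangeable. This generally fails for decoy wins, which are heterogeneous and include false nulls [8]. We replace it with the sign-flipping argument of Barber, Candès and Samworth [2].

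Our selection step is the e-BH procedure [19], in the relaxed form of [17] and with the optional randomization of [20]. Every valid procedure is known to be e-BH for some choice of inputs [9], but those inputs inherit their validity from the procedure itself. Theorem 2 instead concerns a family whose members are all valid by construction.

## 2 The TRADE (Targets Relabeled As DEcoys) procedure

### 2.1 Competition with side information

Hypothesis $i$ has a winning score $W_i$, features $\mathbf x_i$, and a label $L_i$, equal to $1$ for a target win and $-1$ for a decoy win. Let $N$ and $S$ be the sets of true and false nulls. We condition on $(W,\mathbf x)$ throughout, and every rule below may depend on them.

**Assumption 1.** *Given $W$, $\mathbf x$ and the false null labels, the true null labels are independent with $P(L_i=1)=c$, for a known $c\in(0,1)$.*

This is the assumption of [7], where $c=1/2$ for one decoy and $c=1/3$ for two. Put $\rho=c/(1-c)$. For a set $A$ of hypotheses, $T(A)$ and $D(A)$ count its target and decoy wins. Ordinary target-decoy competition (TDC) reports the target wins in the largest top-scoring set $A$ with $\rho(D(A)+1)\le\alpha T(A)$.

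RESET and Adaptive Knockoffs share a common form. A **masking run** with parameters $a,b\in(0,1]$ has two stages.

1. Independently, each target win enters a *pool* with probability $a$, and each decoy win with probability $b$. The analyst sees the pool, the labels outside it, and the number of decoy wins inside it.
2. The analyst removes hypotheses from the pool one at a time, learning each label upon removal, and stops at will. Let $A$ be what remains.

A **masking procedure** at level $\alpha$ uses $a=1$ and $b=1-s$. It reports the target wins in $A$ if

$$\frac{\rho}{1-s}\,(D(A)+1)\le\alpha\,T(A), \tag{1}$$

and nothing otherwise. Adaptive Knockoffs has $s=0$. In RESET, $s$ is the split probability ($1/2$ in [7]) and the pool is the set of pseudo targets. Its learner ranks the pool once, knowing only which hypotheses are in it, and the lowest ranked are removed until (1) holds or the pool is empty.

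### 2.2 The TRADE procedure

For a label vector $\ell$, let $\mathcal D(\ell)=\{j:\ell_j=-1\}$. Let $\ell^{+j}$ and $\ell^{-j}$ be $\ell$ with its $j$th entry set to $1$ and to $-1$.

A **weight rule** is any algorithm that takes a complete label vector $\ell$ and a random seed $\omega$, and returns weights $g_j(\ell,\omega)\ge0$ for $j\in\mathcal D(\ell)$ such that

$$E_\omega\sum_{j\in\mathcal D(\ell)}g_j(\ell,\omega)\le1\qquad\text{for every }\ell. \tag{2}$$

Informally, the rule is told that one of the decoy wins is a disguised target win, and it bets one unit on which. Any nonnegative output satisfies (2) once normalized.

Given a weight rule, TRADE proceeds as follows.

1. Draw $\omega$ independently of the data. Set $e_i=g_i(L^{-i},\omega)/\rho$ for each target win $i$, and $e_i=0$ for each decoy win.
2. Set $U=1$. In the **randomized** version, draw $U$ uniformly from $(0,1)$ instead, independently of everything else.
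3. Call a set $R$ **supported** if $\alpha|R|e_i\ge U$ for all $i\in R$. Report the largest supported set.

A union of supported sets is supported, so the reported set contains every supported set. It can be found by sorting the $e_i$.

Any learner $f$ that turns labels into scores $f_1(\ell),\dots,f_m(\ell)$ gives a weight rule. Fix a margin $\Delta\ge0$. Among the level sets $\{j:f_j(\ell)\ge t\}$, take the largest whose counts under $\ell$ satisfy $\rho D\le\alpha(T+1-\Delta)$, and divide one unit equally among its decoy wins. All other weights are zero. We call this the **score rule**.

In terms of the observed labels, the score rule refits the model on $L^{-i}$ and finds the largest level set $A\ni i$ with

$$\rho\,(D(A)+1)\le\alpha\,(T(A)-\Delta). \tag{3}$$

It then sets $e_i=1/(\rho(D(A)+1))$, or $e_i=0$ if there is no such set. Every decoy win is available for training, every decoy win in $A$ is counted, and the factor $1/(1-s)$ in (1) is gone. If $f$ ignores the labels and $\Delta=0$, then TRADE is exactly TDC. The margin, like the reduced inner level in [17], allows for disagreement between the refits.

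### 2.3 RESET is a special case of TRADE

Apply a masking run to labels $\ell$, with all its randomness collected in $\omega$. Let $h_j(\ell,\omega)=1/(D(A)+1)$ if $j$ is a target win in the final set $A$, and $h_j(\ell,\omega)=0$ otherwise.

**Lemma 1.** *For every masking run, $g_j(\ell,\omega)=(b/a)\,h_j(\ell^{+j},\omega)$ is a weight rule.*

All proofs are in the Supplement. For a masking procedure, replace $h$ by zero when (1) fails, which preserves (2). Then $e_i=(1-s)/(\rho(D(A)+1))$ on the procedure's list and $e_i=0$ elsewhere. By (1) this list is supported, so TRADE reports exactly the same discoveries.

Lemma 1 also gives a version of the score rule that needs only $K$ fits. Assign the hypotheses independently and uniformly to $K$ folds. For each fold, relabel all its target wins, fit $f$ once, and use that fit in (3) for each of those wins.

Each fold is a masking run with $a=1/K$ and $b=1$, because the analyst can check (3) while passing from larger level sets to smaller ones. The average of the $K$ resulting weight rules is a weight rule, and it again gives $e_i=1/(\rho(D(A)+1))$.

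### 2.4 TRADE controls the FDR

We need only the following condition, of the type used in [2]. It is implied by Assumption 1 and by its relaxation in [8].

**Assumption 2.** *For every true null $i$, $P(L_i=1\mid W,\mathbf x,(L_j)_{j\ne i})\le c$.*

**Theorem 1.** *Under Assumption 2, both versions of TRADE control the FDR at level $\alpha$ for every weight rule. So does any procedure that reports a supported set whose size, for fixed data and seed, is nonincreasing in $U$.*

By Section 2.3, the choices $s=1/2$ and $c\in\{1/2,1/3\}$ recover Theorem 1 of [7].

## 3 A single fit suffices for a regularized SVM

Refitting can be avoided when one label has little influence on the scores, as in stable conformal prediction [15]. Call $f$ **$\beta$-stable** if changing one label never changes any score by more than $\beta$.

For example, let $f_j=\hat v\cdot\mathbf x_j$, where $\|\mathbf x_j\|\le r$ and $\hat v$ minimizes

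$$\frac\lambda2\|v\|^2+\sum_j\psi_j(v\cdot\mathbf x_j,\ell_j),\qquad\lambda>0.$$

If each $\psi_j$ is convex and 1-Lipschitz in its first argument, as the hinge loss is, then $f$ is $(2r^2/\lambda)$-stable ([4]; see Section S.3).

Fit $f$ once, on all the observed labels. Let $T_t$ and $D_t$ count the target and decoy wins scoring at least $t$. With $\max\emptyset=0$, define

$$n_-=\max\{T_t:\rho(D_{t-2\beta}+1)\le\alpha(T_t-\Delta)\},$$
$$n_+=\max\{T_t:\rho(D_{t+2\beta}+1)\le\alpha(T_t-\Delta)\}.$$

**Proposition 1.** *Suppose that Assumption 2 holds and $f$ is $\beta$-stable. Report the $n_-$ top-scoring target wins if $U(n_+-\Delta)\le n_-$, and nothing otherwise. For either choice of $U$, this controls the FDR at level $\alpha$.*

When $\Delta=0$, the number of discoveries from naively applying TDC to the fitted scores lies between $n_-$ and $n_+$. If $n_->0$, the randomized version reports on average $n_-^2/n_+\ge2n_--n_+$ discoveries. Stability was used for a related purpose in [16], where the FDR bound carries an additive error. Here the level is $\alpha$ itself.

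## 4 Power results

The power of a procedure that reports $R$ is $\mathrm{Pow}=E|R\cap S|/|S|$.

### 4.1 TRADE approximates every valid procedure

**Theorem 2.** *Let $\mathcal P$ be any procedure, possibly randomized, that controls the FDR at level $\alpha_0$ whenever Assumption 1 holds. There is a weight rule, built from $\mathcal P$ alone, with the following property. Suppose that $S\ne\emptyset$ and that, given $(W,\mathbf x)$, the labels are independent, with $P(L_i=1)=c$ on $N$ and $P(L_i=1)\ge c$ on $S$. Then randomized TRADE at any level $\alpha$ satisfies*

$$\mathrm{Pow}(\mathrm{TRADE})\ge\gamma\,\big(\mathrm{Pow}(\mathcal P)-2\alpha_0\big)-\frac{\gamma^2\alpha_0}{2(1-c)\alpha}\qquad\text{for all }\gamma\in[0,1]. \tag{4}$$

For $c\le1/2$, taking $\gamma=1$ gives

$$\mathrm{Pow}(\mathrm{TRADE})\ge\mathrm{Pow}(\mathcal P)-2\alpha_0-\alpha_0/\alpha.$$

At the same level, $\alpha=\alpha_0$, optimizing $\gamma$ gives power at least $(\mathrm{Pow}(\mathcal P)-2\alpha_0)_+^2/4$. Since (4) is linear in the two powers, it extends to mixtures of such models, including an arbitrarily distributed nonempty $S$.

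Nothing is assumed about how $\mathcal P$ works or why it is valid. Some loss is unavoidable: Section S.4 gives a procedure with power 1 on a problem where no instance of TRADE exceeds power $1/2$ at the same level.

### 4.2 TRADE detects grouped false nulls at levels where RESET cannot

Consider an idealization of peptides grouped by protein. There are $B$ groups of $n\ge2$ hypotheses. The scores are constant, and the only feature is the group index. Independently, each group consists of false nulls with probability $\pi\in(0,1)$, and of true nulls otherwise. False nulls are always target wins, and Assumption 1 holds given $S$.

We use the weight rule that divides its unit equally among the decoy wins that are the only one in their group. Define

$$\theta(q)=\frac{(1-\pi)\,c\,q^{n-1}}{\pi+(1-\pi)\,c\,q^{n-1}}.$$

**Theorem 3.** *In this model, fix $n,\pi,c,\alpha$ and $s\in(0,1)$, and let $q=c+(1-c)(1-s)$.*

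*(a) If $\alpha>\theta(c)$, then TRADE with $U=1$ reports every false null with probability tending to 1 as $B\to\infty$.*

*(b) If $\alpha<\theta(c)$, then every procedure with FDR at most $\alpha$ makes a discovery with probability at most $\alpha/\theta(c)<1$.*

*(c) If $\alpha<\theta(q)$, then the expected number of RESET's discoveries is bounded by a constant that depends neither on $B$ nor on the learner.*

Thus TRADE attains the exact threshold for full detection, whereas RESET does not, since $\theta(q)>\theta(c)$. For $n=10$, $\pi=0.1$ and $s=1/2$, the rounded thresholds are:

| | TRADE's power tends to 1 above | RESET's power tends to 0 below |
|---|---|---|
| One decoy | 0.87% | 25% |
| Two decoys | 0.015% | 7.2% |

### 4.3 Tuning the split probability does not close the gap in general

The gap in Theorem 3 shrinks as $s\to1$, although (1) then requires ever longer discovery lists. The next result covers all values of $s$ at once.

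**Theorem 4.** *Fix $c\in[1/3,1/2]$. For every sufficiently small $\alpha$ there is a problem with at most $4/\alpha^2$ hypotheses and a random nonempty $S$, satisfying Assumption 1 given $S$, in which:*

*(a) TRADE at level $\alpha$, with $U=1$ and a deterministic weight rule, reports every false null with probability at least $1-15\alpha$.*

*(b) Every masking procedure at any level $\alpha'\le1/(10\log_2(1/\alpha))$ makes a discovery with probability at most $2\alpha$.*

Part (b) includes RESET with any learner and any $s$, Adaptive Knockoffs with any filter, and RESET's split followed by adaptive pruning. False nulls always win in this problem, so it is a mixture of the models in Theorem 2. Hence that theorem would be false with masking procedures in place of TRADE.

## 5 Discussion

RESET showed that an arbitrary learner is compatible with FDR control if enough decoy wins are hidden among the targets. Theorem 1 shows that it suffices to hide one target win at a time among the decoys. Under the conditions of Theorem 2, the resulting family approximates every valid procedure, which by Theorem 4 the masking procedures cannot do.

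Our comparisons are between families of procedures. The weight rules in Section 4 are tailored to their problems, as the competing learners are allowed to be, and the rule in Theorem 4 uses exhaustive search. We do not claim that the score rule beats RESET for each learner on each dataset. If the refits disagree strongly, it may report nothing.

We have not evaluated TRADE on mass spectrometry data. Percolator [10] repeatedly reselects its positive set, so the stability bound of Section 3 does not apply to it, although the refitting versions of Section 2 do. Finally, we do not know whether the term $\alpha_0/\alpha$ in Theorem 2 has the optimal order.

## Supplement: proofs

Throughout, $0/0=0$.

### S.1 Proof of Lemma 1

Fix $\ell$, the analyst's own randomness, and a pool $Q$. For each $j\in Q\cap\mathcal D(\ell)$, consider the run on $\ell^{+j}$ with pool $Q$. All these runs start with the same information: the same pool, outside labels and decoy count. Call $j$ a *survivor* if it is never removed in its own run.

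The runs of two survivors $j$ and $j'$ coincide. Indeed, if they have agreed so far, then either both stop or both remove the same hypothesis. That hypothesis is neither $j$ nor $j'$, so it shows the same label in both runs.

All survivors therefore share one final set $A$, which contains them. In each of their runs, $D(A)+1=|A\cap\mathcal D(\ell)|$. Hence, for this pool, $\sum_{j\in Q\cap\mathcal D(\ell)}h_j(\ell^{+j})\le1$.

For $j\in Q\cap\mathcal D(\ell)$, the probability of drawing $Q$ under $\ell^{+j}$ is $a/b$ times its probability under $\ell$. Also $h_j=0$ when $j\notin Q$. Summing over $Q$ gives $\sum_{j\in\mathcal D(\ell)}E_\omega h_j(\ell^{+j},\omega)\le a/b$, which is (2). ∎

### S.2 Proof of Theorem 1

Let $i\in N$. Given the other labels, Assumption 2 yields $P(L_i=1)\le\rho\,P(L_i=-1)$. The quantity $g_i(L^{-i},\omega)$ does not depend on $L_i$, and $L^{-i}=L$ when $L_i=-1$. Therefore

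$$Ee_i=\rho^{-1}E\big[1\{L_i=1\}\,g_i(L^{-i},\omega)\big]\le E\big[1\{L_i=-1\}\,g_i(L,\omega)\big].$$

Summing and using (2) gives $\sum_{i\in N}Ee_i\le1$. It remains to show that, for fixed $L$ and $\omega$,

$$E_U\frac{1\{i\in R\}}{|R|}\le\alpha e_i. \tag{5}$$

For $U=1$ this follows from the definition of a supported set.

For uniform $U$, let $r(u)$ be the size of $R$ when $U=u$, and let $I=\{u\in(0,1):u\le\alpha e_ir(u)\}$. Then $i\in R$ implies $U\in I$, so we may assume $I\neq\emptyset$. The function $r$ is nonincreasing, by construction for TRADE and by hypothesis otherwise. Thus $I$ is an interval with endpoints $0$ and some $u^*>0$.

For $u\le u'$ in $I$ we have $\alpha e_ir(u)\ge\alpha e_ir(u')\ge u'$. Hence $r(u)\ge u^*/(\alpha e_i)$ on $I$, and $\int_I du/r(u)\le\alpha e_i$. This proves (5). Summing it over $N$ and taking expectations completes the proof. ∎

### S.3 Proof of Proposition 1

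We use the score rule for $f$. If $n_-=0$ the output is empty, hence supported. Otherwise let $t_0$ attain $n_-$, and let $i$ be a target win with $f_i(L)\ge t_0$.

By stability, the set $\{j:f_j(L^{-i})\ge t_0-\beta\}$ contains $i$, has at least $T_{t_0}$ target wins, and has at most $D_{t_0-2\beta}$ decoy wins. It therefore satisfies (3).

Let $A=\{j:f_j(L^{-i})\ge t\}$ be the largest level set that contains $i$ and satisfies (3). Stability gives $D(A)\ge D_{t+\beta}$ and $T(A)\le T_{t-\beta}$, so

$$\rho(D_{t+\beta}+1)\le\rho(D(A)+1)\le\alpha(T_{t-\beta}-\Delta).$$

Thus $t-\beta$ is eligible in the definition of $n_+$, and $T_{t-\beta}\le n_+$. It follows that $e_i\ge1/(\alpha(n_+-\Delta))$.

The top $n_-$ target wins are therefore supported whenever $U(n_+-\Delta)\le n_-$. The size of the output is nonincreasing in $U$, so Theorem 1 applies. ∎

For the SVM bound, let $F$ and $F'$ be the objectives for two label vectors that differ in one entry, with minimizers $v$ and $v'$. The function $F-F'$ is $2r$-Lipschitz. By strong convexity,

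$$\lambda\|v-v'\|^2\le[F(v')-F(v)]+[F'(v)-F'(v')]\le2r\|v-v'\|.$$

Each score therefore changes by at most $2r^2/\lambda$.

### S.4 Proof of Theorem 2

Let $\omega$ be the seed of $\mathcal P$, which we suppress in the notation. Define

$$w_j(\ell)=\frac{1\{j\in\mathcal P(\ell)\}}{|\mathcal P(\ell)|},\qquad \Lambda(\ell)=\rho\sum_{j\in\mathcal D(\ell)}w_j(\ell^{+j}),\qquad g_j(\ell)=\frac{\rho\,w_j(\ell^{+j})}{\Lambda(\ell)}.$$

Then $g$ is a weight rule. Let $R_0=\mathcal P(L)$ and $n=|R_0|$. Let $G$ be the set of target wins in $R_0\cap S$, and put $n_1=|G|$ and $\phi=(n-n_1)/n$.

**Step 1: consequences of the validity of $\mathcal P$.** Write $p_j=P(L_j=1)\ge c$. The labels can be generated in two stages. First put each $j$ in a set $N^*$ independently with probability $(1-p_j)/(1-c)$. Then give the members of $N^*$ independent labels with win probability $c$, and give all others the label 1. The set $N^*$ contains $N$ and every decoy win.

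Given $N^*$, Assumption 1 holds with $N^*$ as the set of true nulls. Hence $E\sum_{j\in N^*}w_j(L)\le\alpha_0$. Since $R_0\setminus G\subseteq N^*$, we get $E\phi\le\alpha_0$. Moreover, flipping each label in $N^*$ as in Section S.2 gives

$$E\Lambda(L)=\rho\,E\sum_{j\in N^*}1\{L_j=-1\}\,w_j(L^{+j})=E\sum_{j\in N^*}1\{L_j=1\}\,w_j(L)\le\alpha_0.$$

This bound holds for any win probabilities that are all at least $c$. Apply it with $p_i$ replaced by $c$, and keep only the event that label $i$ is $-1$. Because $\Lambda\ge0$ and the labels are independent,

$$E\Lambda(L^{-i})\le\frac{\alpha_0}{1-c}\qquad\text{for every }i. \tag{6}$$

**Step 2: how much of $G$ is reported.** Fix $L$ and $\omega$, and put $X_i=\Lambda(L^{-i})/\alpha$. Suppose $n_1>0$. For $i\in G$ we have $X_i>0$ and $e_i=1/(\alpha nX_i)$. Order $G$ so that $X_{(1)}\le\dots\le X_{(n_1)}$. Its first $v$ members are supported when $UX_{(v)}\le v/n=(1-\phi)v/n_1$. Define

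$$y_u=\min_{u\le v\le n_1}\frac{n_1X_{(v)}}{v}.$$

The $u$th member of $G$ is then reported whenever $Uy_u\le1-\phi$.

For $y>0$ we have $\min(1,1/y)\ge\gamma-\gamma^2y/4$, because $\gamma\le1$ and $1/y+\gamma^2y/4\ge\gamma$. So the $u$th member is reported with probability at least

$$(1-\phi)\min(1,1/y_u)\ge\gamma(1-\phi)-\gamma^2y_u/4.$$

Both $y_u$ and $u/n_1$ are nondecreasing in $u$, and the average of $u/n_1$ exceeds $1/2$. Chebyshev's sum inequality therefore gives

$$\frac12\sum_uy_u\le\sum_u\frac{u}{n_1}\,y_u\le\sum_{i\in G}X_i.$$

Also, $(1-\phi)n_1=(1-\phi)^2n\ge(1-\phi)^2|R_0\cap S|\ge|R_0\cap S|-2\phi|S|$. Summing over $u$, we obtain

$$E_U|R\cap S|\ge\gamma\big(|R_0\cap S|-2\phi|S|\big)-\frac{\gamma^2}{2}\sum_{i\in S}X_i.$$

This also holds when $n_1=0$, since the right side is then nonpositive. Take expectations, use $E\phi\le\alpha_0$ and (6), and divide by $|S|$ to obtain (4). ∎

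**Some loss is unavoidable.** Let $c=1/2$, and let $\mathcal P$ report all $m$ hypotheses if all are target wins, and nothing otherwise. With $k$ true nulls its FDR is at most $k2^{-k}/m\le1/(2m)=:\alpha_0$. If all hypotheses are false nulls that always win, its power is 1. For TRADE, (5) and (2) give $P(i\in R)\le m\alpha\,Ee_i\le m\alpha$, which equals $1/2$ at $\alpha=\alpha_0$.

### S.5 Proof of Theorem 3

**(a)** Let $Z$ count the groups with no decoy win, and $Y$ those with exactly one. Each of the $nZ$ hypotheses in the former groups has $e_i=1/(\rho(Y+1))$. These hypotheses include all the false nulls, and they form a supported set if $\rho(Y+1)\le\alpha nZ$. By the law of large numbers,

$$\frac{\rho(Y+1)}{nZ}\to\frac{\rho(1-\pi)(1-c)c^{n-1}}{\pi+(1-\pi)c^n}=\theta(c)<\alpha.$$

**(b)** Given the labels, a group is null with probability 1 if it contains a decoy win, and with probability $\theta(c)$ otherwise. Hence the FDR is at least $\theta(c)\,P(R\ne\emptyset)$.

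**(c)** Condition on the pool and the learner's randomness. The ranking is now fixed, and the groups remain independent. A true null enters the pool with probability $q$, and once there it is a target win with probability $c/q$. Put $\rho'=\rho/(1-s)=c/(q-c)$.

Consider a pool member $j$ whose group is null with conditional probability $\nu$. Then

$$\rho'P(L_j=-1)=\nu c/q,\qquad P(L_j=1)=1-\nu+\nu c/q\ge c.$$

If the whole group is in the pool, then $\nu=(1-\pi)q^n/(\pi+(1-\pi)q^n)$, and the ratio of the first quantity to the second is $\theta(q)$. Otherwise $\nu=1$ and the ratio is 1. In both cases,

$$\xi_j=\rho'1\{L_j=-1\}-\alpha1\{L_j=1\}$$

has mean at least $\kappa=c(\theta(q)-\alpha)>0$.

RESET can use its top $t$ pool members only if their $\xi_j$ have a negative sum. If $t_g$ of them lie in group $g$, that group's contribution has range at most $(\rho'+\alpha)t_g$, and $\sum_gt_g^2\le nt$. Hoeffding's inequality across groups now bounds the expected number of discoveries by

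$$\sum_{t\ge1}t\exp\left(-\frac{2\kappa^2t}{n(\rho'+\alpha)^2}\right)<\infty.\qquad∎$$

### S.6 Proof of Theorem 4

**The problem.** By Bertrand's postulate there is a prime $p\in(1/\alpha,2/\alpha]$. Let $k$ be the largest integer with $\eta:=p^kc^p\le\alpha^2$. For small $\alpha$ we have $1\le k<p$, and maximality gives $\eta\ge\alpha^3/2$.

The hypotheses are the $p^2$ points of $\mathbb F_p^2$, with constant scores and their coordinates as features. A *curve* is the graph of a polynomial over $\mathbb F_p$ of degree less than $k$. There are $p^k$ curves, each with $p$ points. Let $S$ be a uniformly random curve. Its points are target wins, and all other labels are independent with win probability $c$. Note that $1/2\le\rho\le1$.

Distinct curves share fewer than $k$ points, and any $d<k$ points of a curve lie on exactly $p^{k-d}$ curves. Expanding $c^{-|S\cap C|}=(1+1/\rho)^{|S\cap C|}$ over the subsets of $S\cap C$ therefore gives

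$$\sum_{\text{curves }C\ne S}c^{-|S\cap C|}\le\sum_{d<k}\binom pd\rho^{-d}p^{k-d}\le e^2p^k. \tag{7}$$

**(a)** Use the weight rule that divides its unit equally among the decoy wins that are the only decoy win on some curve. Let $Y$ count the curves with exactly one decoy win under $L$.

Take $i\in S$. Under $L^{-i}$, the point $i$ receives weight because of the curve $S$. Any other recipient is the only decoy win on a curve that avoids $i$, and that curve is counted by $Y$. Hence $e_i\ge1/(\rho(Y+1))$.

It follows that $S$ is supported unless $Y\ge\lfloor\alpha p/\rho\rfloor$. This threshold is at least $\alpha p/(2\rho)$, since $\alpha p/\rho\ge1$. By (7),

$$EY\le\sum_{C\ne S}p(1-c)\,c^{\,p-|S\cap C|-1}\le\frac{p}{\rho}\,e^2\eta.$$

Markov's inequality bounds the failure probability by $2e^2\eta/\alpha\le15\alpha$.

**(b)** Let $P_0$ be the law under which all hypotheses are true nulls. We first bound the chance that a masking procedure makes a discovery under $P_0$, using an exponential martingale as in [11].

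Given the pool, its labels are independent with target odds $\rho'=\rho/(1-s)\ge1/2$. Continue the removals arbitrarily after the analyst stops, until the pool is empty. Given the initial decoy count, the remaining labels are uniformly arranged at each step, so the sequence of removed labels is a uniform arrangement. Averaging over the count shows that this sequence is i.i.d., and hence so is its reversal. The final set $A$ is an initial segment of the reversal.

Let $T$ and $D$ be the running counts along the reversal, and put $z=1+1/(2\rho')$. Then $z^T2^{-D}$ is a martingale with mean 1, because $(\rho'z+1/2)/(\rho'+1)=1$. Bernoulli's inequality gives $z^{2\rho'}\ge2$. So if (1) holds at level $\alpha'\le1/2$, then

$$z^T2^{-D}\ge2^{(D+1)/(2\alpha')-D}\ge2^{1/(2\alpha')}.$$

The maximal inequality for nonnegative martingales yields $P_0(R\ne\emptyset)\le2^{-1/(2\alpha')}\le\alpha^5$.

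Finally, let $Z$ count the curves that consist entirely of target wins. The likelihood ratio of the labels in our problem with respect to $P_0$ is $Z/\eta$. By (7), $E_0Z^2\le\eta+e^2\eta^2$. The Cauchy–Schwarz inequality now gives, for small $\alpha$,

$$P(R\ne\emptyset)\le\sqrt{P_0(R\ne\emptyset)\,(e^2+1/\eta)}\le\sqrt{\alpha^5\,(8+2/\alpha^3)}\le2\alpha.\qquad∎$$
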